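\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{When Must the Competition for Conscious Access Settle?\\
A Sharp Threshold for Gradient Play in the Access Contest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the access contest of Drousiotis, Spirakis and Nikoletseas, $M$ modules pay for amplification and a logit rule allocates one broadcast slot. We ask whether modules that follow their payoff gradients must settle, or whether their access probabilities can keep changing although values and costs are fixed.

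The answer depends on $\kappa=\max_i\beta^2B_i/m_i$, where $\beta$ is the competition intensity, $B_i$ is a benefit and $m_i>0$ is the minimum curvature of a cost. If $\kappa\le8$, the pure equilibrium is unique for every $M$. It attracts every trajectory of the pseudo-gradient flow, which we study for costs with zero marginal cost at zero effort. The previous guarantee required $\kappa<4/(M-1)$. The constant $8$ is optimal. Arbitrarily close to it, and with payoffs still strictly concave in own effort, we construct three kinds of contest with quadratic costs. With three modules, the equilibrium can be unique while almost no trajectory converges. With three modules, there can also be an attracting cycle on which one module gains and loses the majority of the access probability. With four modules, the flow can have a Smale horseshoe on which two modules overtake each other infinitely often.

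The examples use unequal adjustment speeds, and the cycle and horseshoe have small amplitude. They show that strategic amplification alone can produce rivalry, without noise or fatigue.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The contents of awareness can change while the world stays the same. In binocular rivalry, two fixed images are shown to the two eyes, and perception alternates between them \cite{blake}. A reader may likewise be drawn to a worry, return to the page, and be drawn away again, although neither has become more important. Models of such alternation usually add an ingredient to the competition, such as slow adaptation of the dominant representation \cite{laing} or noise \cite{moreno}.

Drousiotis, Spirakis and Nikoletseas \cite{dsn} recently modelled the competition for a global workspace \cite{baars} as a game. Each module buys amplification, and a logit rule turns amplified scores into access probabilities. They show that a lower-value module can capture access in equilibrium. They also show that pseudo-gradient dynamics find the equilibrium, under a curvature condition that becomes more demanding as modules are added. Their existence theorem holds under a much weaker condition. Between the two lies a range in which an equilibrium exists, but it is not known whether the modules reach it.

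This paper asks what can happen in that range. Must the competition settle? Or can capture come and go forever, driven only by the incentives of the contest?

\subsection{Relevant Work}

The logit contest is due to Hirshleifer \cite{hirshleifer}, and its symmetric two-player equilibrium with linear costs was characterised by Ewerhart and Sun \cite{es}. For the version with intrinsic values and strongly convex costs, \cite[Proposition 3.8 and Theorem 3.10]{dsn} give uniqueness and convergence when
\begin{equation}\label{eq:old}
\frac{\beta^2\max_iB_i}{\min_im_i}<\Bigl(\frac{M-1}{4}+\frac1{6\sqrt3}\Bigr)^{-1}.
\end{equation}
We know of no stronger guarantee in the literature. Wang \cite{wang} obtains dimension-free thresholds for affine logit fixed-point systems, which do not include the effort game studied here.

Dynamics are better understood in Tullock contests with concave impact functions. Elkind, Ghosh and Goldberg \cite{egg} prove that continuous-time best response converges for convex costs. Their result does not cover the logit rule, whose impact function is convex. Cheung, Leonardos and Piliouras \cite{clp} prove Li--Yorke chaos for gradient ascent in Tullock contests when the step size exceeds a positive bound. A recent preprint \cite{cbr} constructs contests in which continuous best response with unequal speeds fails to converge, using utilities that are nonlinear in the winning probability. Our examples are in continuous time, and their payoffs are linear in that probability.

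Cycles and chaos are known for learning dynamics in more flexible classes of games \cite{cmc,saf,mrs}. The difficulty here is the rigidity of the model. Each module has one scalar action and a quadratic cost, and modules interact through a single fixed aggregate.

Several of our tools come from earlier work. The convergence proof uses Rosen's weighted monotonicity \cite{rosen}; the new ingredient is an exact sum-of-squares identity. We describe equilibria by shares, following Cornes and Hartley \cite{ch}. Two Lyapunov functions adapt the potentials for aggregative games \cite{dhz} and replicator dynamics \cite{hs}. Chaos is obtained from a theorem of Ib\'a\~nez and Rodr\'iguez on nilpotent singularities \cite{ir,bir}, which was applied in a similar way to coupled oscillators in \cite{dir}.

\subsection{Contributions}

Write $\kappa=\max_i\beta^2B_i/m_i$. A pure equilibrium exists for $\kappa<6\sqrt3\approx10.39$ \cite{dsn}, and all our results lie in this range. Statements about the flow assume zero marginal cost at zero effort.

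\begin{enumerate}
\item For $\kappa\le8$, we prove uniqueness of the pure equilibrium and global convergence of the flow, for any number of modules. For $\kappa<8$, a projected iteration converges with a contraction factor that does not depend on $M$.

\item We show that a trajectory can fail to approach the equilibrium set only if there are at least three modules and some access probability exceeds $1/2$ at arbitrarily late times. With quadratic costs, the cost coefficients must also differ.

\item With $\kappa$ arbitrarily close to $8$, we construct a three-module contest with quadratic costs and a unique pure equilibrium to which almost no trajectory converges. We also show that $8$ is the optimal constant for uniqueness.

\item With $\kappa$ arbitrarily close to $8$, we construct an attracting cycle on which the lowest-value of three modules repeatedly captures access and loses it. The costs can be quadratic if $\kappa$ is allowed to exceed $6+4\log2\approx8.77$, or if the order of the values is not prescribed.

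\item With $\kappa$ arbitrarily close to $8$ and any $M\ge4$, we construct an open set of contests with quadratic costs whose flow has a horseshoe.
\end{enumerate}

\section{The Access Contest and Its Dynamics}

\subsection{Modules, scores, and payoffs}

We use the model of \cite{dsn}. Module $i\in\{1,\dots,M\}$, with $M\ge2$, has value $v_i\in\mathbb R$, effort $e_i\ge0$ and score $s_i=v_i+e_i$. Its access probability and payoff are
\[
\sigma_i=\frac{\exp(\beta s_i)}{Z},\qquad Z=\sum_j\exp(\beta s_j),\qquad u_i=B_i\sigma_i-c_i(e_i).
\]

\begin{assumption}[Benefits and costs]
Each $B_i$ is positive. Each $c_i$ is nondecreasing and $C^2$, with $m_i:=\inf c_i''>0$.
\end{assumption}

\begin{definition}[Amplification index]
The \emph{amplification index} of module $i$ is $\kappa_i=\beta^2B_i/m_i$. The index of the contest is $\kappa=\max_i\kappa_i$.
\end{definition}

\begin{definition}[Majority and capture]
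Module $i$ \emph{holds the majority} if $\sigma_i>1/2$. It \emph{captures access} if it holds the majority and $v_i<v_j$ for every $j\ne i$.
\end{definition}

For $M=2$ this is the capture event of \cite{dsn}. Measuring values and efforts in units of $1/\beta$ preserves every $\kappa_i$ and only rescales time in the dynamics below. We therefore set $\beta=1$.

\subsection{Pseudo-gradient dynamics}

Put $q(p)=p(1-p)$. The pseudo-gradient is
\[
g_i(e)=\frac{\partial u_i}{\partial e_i}=B_i\,q(\sigma_i)-c_i'(e_i).
\]
Choose $\bar e_i>0$ with $c_i'(\bar e_i)\ge B_i/4$, and let $E=\prod_i[0,\bar e_i]$. Then $g_i<0$ whenever $e_i>\bar e_i$. We have $|\partial^2\sigma_i/\partial e_i^2|\le1/(6\sqrt3)$. Hence, for $\kappa<6\sqrt3$, each payoff is strictly concave in own effort and a pure Nash equilibrium exists in $E$ \cite[Theorem 3.5]{dsn}. From now on, ``equilibrium'' means pure Nash equilibrium.

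The iteration of \cite{dsn} is $e\mapsto\Pi_E(e+\eta g(e))$, where $\Pi_E$ is the projection onto $E$. Its small-step limit is the \emph{flow}
\[
\dot e=g(e).
\]
Whenever we discuss the flow, we assume $c_i'(0)=0$, as in \cite[Section 4]{dsn}. Efforts then stay nonnegative and bounded without projection. For $\kappa<6\sqrt3$, the equilibria are exactly the zeros of $g$.

A contest is \emph{quadratic} if $c_i(e)=\gamma_ie^2/2$ for all $i$. Then $\kappa_i=B_i/\gamma_i$, and the flow is
\begin{equation}\label{eq:flow}
\dot s_i=\gamma_i\bigl[\kappa_iq(\sigma_i)-s_i+v_i\bigr]=-\gamma_i\bigl[h_i(\sigma_i)+\log Z\bigr],
\qquad h_i(p):=\log p-\kappa_iq(p)-v_i .
\end{equation}
We specify a quadratic contest by the numbers $(v_i,\kappa_i,\gamma_i)$. The equilibria depend only on $(v_i,\kappa_i)$, and $\gamma_i$ acts as the adjustment speed of module $i$. Adding a common constant to all values changes nothing.

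\section{Convergence Guarantees}

The factor $M-1$ in \eqref{eq:old} comes from bounding the entries of a Jacobian separately. We instead bound its quadratic form. Let $N$ be the Jacobian of $e\mapsto(q(\sigma_1),\dots,q(\sigma_M))$. At a profile with access probabilities $p$,
\[
N=\diag(1-2p_i)\,\bigl(\diag(p_i)-pp^\top\bigr).
\]

\begin{lemma}[A dimension-free bound]\label{lem:sos}
For every $w\in\mathbb R^M$ we have $w^\top Nw\le\|w\|^2/8$. Equality requires $\sum_iw_i=0$, and $p_i=1/4$ whenever $w_i\ne0$.
\end{lemma}

\begin{proof}
Let $\bar w=\langle p,w\rangle$ and $r_i=(p_i-\frac14)w_i$. Then $w^\top Nw=\sum_ip_i(1-2p_i)w_i(w_i-\bar w)$. Using
\[
\tfrac18-p_i(1-2p_i)=2(p_i-\tfrac14)^2,\qquad p_i(1-2p_i)=\tfrac12p_i-2p_i(p_i-\tfrac14),
\]
we obtain
\begin{align*}
\tfrac18\|w\|^2-w^\top Nw&=2\|r\|^2+\tfrac12\bar w^2-2\bar w\langle p,r\rangle\\
&=2\bigl(\|r\|^2-\langle p,r\rangle^2\bigr)+\tfrac12\bigl(\bar w-2\langle p,r\rangle\bigr)^2 .
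\end{align*}
Since $\|p\|<1$, this is nonnegative, and it vanishes only if $r=0$ and $\bar w=0$. These two conditions give the equality statement.
\end{proof}

\begin{theorem}[Uniqueness and global convergence]\label{thm:conv}
If $\kappa\le8$, the contest has exactly one equilibrium $e^\star$. If also $c_i'(0)=0$ for all $i$, every trajectory of the flow converges to $e^\star$.
\end{theorem}

\begin{proof}
Let $\hat g_i=g_i/B_i$, so that $D\hat g=N-\diag(c_i''/B_i)$. Take two distinct profiles and put $w=e-\tilde e$. Integrating Lemma~\ref{lem:sos} along the segment between them gives
\begin{equation}\label{eq:mono}
\langle\hat g(e)-\hat g(\tilde e),w\rangle<-\Bigl(\frac1\kappa-\frac18\Bigr)\|w\|^2\le0 .
\end{equation}
To see that the first inequality is strict, suppose that the lemma holds with equality on the whole segment. Then there are indices with $w_i>0>w_j$ and $\sigma_i\equiv\sigma_j\equiv1/4$. This is impossible, because $\sigma_i/\sigma_j$ changes along the segment.

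An equilibrium $e^\star$ satisfies $\langle\hat g(e^\star),e-e^\star\rangle\le0$ for every profile $e$. Adding these inequalities for two distinct equilibria contradicts \eqref{eq:mono}. Since an equilibrium exists, it is unique.

Finally, let $V(e)=\sum_i(e_i-e_i^\star)^2/(2B_i)$. Along the flow, $\dot V=\langle\hat g(e),e-e^\star\rangle$, which is negative for $e\ne e^\star$ by \eqref{eq:mono}. Thus $V$ is a proper strict Lyapunov function, and $e^\star$ attracts every trajectory.
\end{proof}

\begin{remark}[Interpretation]
The equality case shows where stability is weakest. It occurs when modules with access probability $1/4$ move in opposite directions. All our counterexamples are built near the probabilities $(\frac14,\frac14,\frac12)$.
\end{remark}

\subsection{Efficient computation below the threshold}

For $\kappa<8$, put
\[
\alpha=\frac1\kappa-\frac18,\qquad L=\frac12+\max_i\max_{[0,\bar e_i]}\frac{c_i''}{B_i}.
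\]

\begin{theorem}[Geometric convergence]\label{thm:rate}
Suppose $\kappa<8$ and $0<\eta_iB_i\le\alpha/L^2$ for all $i$. From every $e^0\in E$, the iteration
\[
e_i^{t+1}=\Pi_{[0,\bar e_i]}\bigl(e_i^t+\eta_ig_i(e^t)\bigr)
\]
converges geometrically to $e^\star$. If $\eta_iB_i=\alpha/L^2$ for all $i$, then
\[
\|e^t-e^\star\|\le(1-\alpha^2/L^2)^{t/2}\,\|e^0-e^\star\|.
\]
\end{theorem}

\begin{proof}
The variance of the coordinates of $w$ under $p$ is at most $(\max_iw_i-\min_iw_i)^2/4\le\|w\|^2/2$. Hence $\|N\|\le1/2$, and $\hat g$ is $L$-Lipschitz on $E$.

Let $\|w\|_*^2=\sum_iw_i^2/(\eta_iB_i)$. Projection onto a box is nonexpansive in this norm, and $e^\star$ is a fixed point of the iteration. With $w^t=e^t-e^\star$, inequality \eqref{eq:mono} gives
\[
\|w^{t+1}\|_*^2\le\|w^t\|_*^2-2\alpha\|w^t\|^2+L^2\max_i(\eta_iB_i)\|w^t\|^2
\le\bigl(1-\alpha\min_i\eta_iB_i\bigr)\|w^t\|_*^2 .
\]
Both claims follow.
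\end{proof}

\subsection{What non-convergence requires}

\begin{proposition}[Three further sufficient conditions]\label{prop:nec}
Suppose $\kappa<6\sqrt3$ and $c_i'(0)=0$ for all $i$. A trajectory of the flow approaches the set of equilibria in each of the following cases:
\begin{enumerate}
\item[(a)] $M=2$;
\item[(b)] from some time on, no module holds the majority;
\item[(c)] the contest is quadratic and all $\gamma_i$ are equal.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For two modules,
\[
w^\top Nw=p_1p_2(1-2p_1)(w_1^2-w_2^2)\le\frac{\|w\|^2}{6\sqrt3}.
\]
So $-\hat g$ is strictly monotone, and the proof of Theorem~\ref{thm:conv} applies.

(b) Extend the restriction of $q$ to $[0,\frac12]$ to an increasing homeomorphism $\tilde q$ of $[0,\infty)$. Define
\[
\pi_i(t)=\tilde q^{-1}\bigl(c_i'(t)/B_i\bigr),\qquad \Psi(e)=\log Z-\sum_i\int_0^{e_i}\pi_i(t)\,dt .
\]
Where all $\sigma_i\le1/2$,
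\[
\dot\Psi=\sum_iB_i\bigl(\sigma_i-\pi_i(e_i)\bigr)\bigl(\tilde q(\sigma_i)-\tilde q(\pi_i(e_i))\bigr)\ge0,
\]
with equality only if $g=0$. The $\omega$-limit set of the trajectory is compact and invariant, and it lies in this region. The function $\Psi$ is constant on it, so it consists of equilibria.

(c) Let $\gamma$ be the common speed, and put $\bar h=\sum_j\sigma_jh_j(\sigma_j)$. By \eqref{eq:flow}, $\dot\sigma_i=-\gamma\sigma_i(h_i(\sigma_i)-\bar h)$. Therefore
\[
\frac{d}{dt}\sum_i\int_0^{\sigma_i}h_i(p)\,dp=-\gamma\sum_i\sigma_i\bigl(h_i(\sigma_i)-\bar h\bigr)^2 .
\]
It follows that $\sigma$ is constant along each orbit in the $\omega$-limit set. On such an orbit, $e_i-\kappa_iq(\sigma_i)$ is a multiple of $\exp(-\gamma t)$ and is bounded for all real $t$. Hence it is zero.
\end{proof}

\section{Non-Convergence in the Three-Module Case}

We now show that the constant $8$ cannot be raised, even if uniqueness of the equilibrium is assumed. For the rest of the paper, fix an arbitrary number
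\[
K\in(8,6\sqrt3\,].
\]

\begin{theorem}[A unique equilibrium that is almost never reached]\label{thm:unstable}
There is a three-module quadratic contest with $\kappa<K$ and exactly one equilibrium, in which the flow fails to converge from almost every initial profile. For every sufficiently small $\eta>0$, the iteration $e\mapsto\Pi_E(e+\eta g(e))$ also fails to converge from almost every point of $E$.

There is also a three-module quadratic contest with $\kappa<K$ and at least three equilibria.
\end{theorem}

\begin{proof}
By \eqref{eq:flow}, equilibria correspond bijectively to positive probability vectors $p$ with $h_1(p_1)=h_2(p_2)=h_3(p_3)$, through $e_i=\kappa_iq(p_i)$.

\emph{Reduction to one equation.} Take $\kappa_2=\kappa_3=8$. Then $h_2'(p)=h_3'(p)=(1-4p)^2/p$, so both functions are strictly increasing. For a small $\zeta>0$, choose $v_2$ and $v_3$ so that
\[
h_2(\tfrac14)=h_3(\tfrac12+\zeta)=0.
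\]
For each $p_1\in(0,1)$ there is a unique positive pair $(p_2,p_3)$ with $p_2+p_3=1-p_1$ and $h_2(p_2)=h_3(p_3)$. It satisfies $p_3>p_2$. Writing $a_i=h_i'(p_i)$, we therefore have $a_2+a_3>0$, and the pair depends smoothly on $p_1$.

Equilibria are the zeros of $G(p_1)=h_1(p_1)-h_2(p_2)$. This function tends to $-\infty$ at $0$ and to $+\infty$ at $1$, and
\[
G'(p_1)=\frac1{p_1}-\kappa_1(1-2p_1)+R(p_1),\qquad R:=\frac{a_2a_3}{a_2+a_3}\ge0 .
\]
The function $k(p)=(1/p+R(p))/(1-2p)$ tends to infinity at both ends of $(0,\frac12)$. Let $k^\star$ be its minimum, attained at $p_1^\star$. For each $\kappa_1$, choose $v_1$ so that $G(p_1^\star)=0$. If $\kappa_1<k^\star$, then $G'>0$ everywhere and the equilibrium is unique. If $\kappa_1>k^\star$, then $G'(p_1^\star)<0$ and there are at least three equilibria.

\emph{Location of the minimiser.} At $p_1=\frac14-\zeta$ we have $p_2=\frac14$ and $R=0$. Since $p(1-2p)=\frac18-2(p-\frac14)^2$,
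\[
\frac1{\frac18-2(p_1^\star-\frac14)^2}\le k^\star\le\frac1{\frac18-2\zeta^2}.
\]
Thus $|p_1^\star-\frac14|\le\zeta$, and $k^\star<K$ for small $\zeta$. This proves the last claim of the theorem.

The nonnegative function $R$ has zero derivative at $\frac14-\zeta$, so $k'(\frac14-\zeta)\ne0$. Hence $p_1^\star\ne\frac14-\zeta$, which means that $p_2^\star\ne\frac14$. So $a_2>0$ at $p^\star$.

Moreover $p_3^\star>\frac12$. Otherwise $p_2^\star\ge\frac14-\zeta$, and
\[
h_2(\tfrac14-\zeta)\le h_2(p_2^\star)=h_3(p_3^\star)\le h_3(\tfrac12)\le-2\zeta .
\]
This is false for small $\zeta$, because the left side is $O(\zeta^3)$. Consequently $a_3=(4p_3^\star-1)^2/p_3^\star>1/p_3^\star$.

\emph{Instability.} We now drop the stars on $p$. By \eqref{eq:flow}, the Jacobian of the flow at the equilibrium is $\diag(\gamma_i)A$, where
\[
A_{ij}=-a_ip_i(\delta_{ij}-p_j)-p_j .
\]
The upper-left $2\times2$ block of $A$ has determinant $p_1p_2(a_1+a_2+p_3a_1a_2)$. At $\kappa_1=k^\star$ we have $a_1=-R<0$, and so $a_1+a_2=-a_1a_2/a_3$. The determinant then equals
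\[
p_1p_2\,a_1a_2\,(p_3-1/a_3)<0 .
\]
Fix $\kappa_1<k^\star$ close enough to $k^\star$ that the determinant is still negative. The block then has a positive eigenvalue. Set $\gamma_1=\gamma_2=1$. For small $\gamma_3>0$, continuity of the spectrum gives an eigenvalue of the full Jacobian with positive real part.

If a $C^1$ diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, the points whose orbits converge to it form a Lebesgue null set. This is a standard consequence of the centre-stable manifold theorem \cite[Theorem III.7]{shub}; see also \cite{mrs}. The formula for $g$ defines a globally Lipschitz field on $\mathbb R^3$. The statement therefore applies to the time-one map, and to $e\mapsto e+\eta g(e)$ for small $\eta$. For $\eta\max_i\gamma_i\le1$, the latter map sends $E$ into itself, so the projection is inactive. A convergent orbit must converge to a zero of $g$, and there is only one.
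\end{proof}

\begin{remark}[Interpretation]
With the effort of module 3 held fixed, modules 1 and 2 form an unstable pair. The equilibrium is unique only because module 3 would compensate for their movement. If module 3 is slow, the compensation arrives too late.
\end{remark}

\section{Rivalry above the Threshold}

We next determine what non-convergent motion can look like. The method is to find simple polynomial systems inside the flow \eqref{eq:flow}.

By a \emph{horseshoe} we mean a compact hyperbolic invariant set that has a cross-section whose return map is conjugate to the full shift on two symbols. A flow with a horseshoe has positive topological entropy, infinitely many periodic orbits, and uncountably many non-periodic ones.

\subsection{A polynomial limit of the contest}

We first let module 2 best respond instantly. Take reference probabilities $b_1,b_2$ near $\frac14$ and a number $\nu$ near $0$. Choose $\kappa_2$ and $v_2$ so that
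\[
h_2(b_2)=0,\qquad h_2'(b_2)=\frac{\nu}{1-(1-b_2)\nu}.
\]
Suppose that $\sum_{j\ne2}\exp(s_j)=1-b_2+\xi$, and let $\lambda(\xi)$ be the value of $\log Z$ after module 2 best responds. In terms of $p=\sigma_2$, equation \eqref{eq:flow} gives
\begin{equation}\label{eq:lambda}
\lambda=-h_2(p),\qquad 1-b_2+\xi=(1-p)\exp(-h_2(p)),\qquad
\lambda'(\xi)=\frac{\exp(h_2(p))\,h_2'(p)}{1+(1-p)h_2'(p)} .
\end{equation}
By the implicit function theorem, $\lambda$ is jointly analytic near $(\xi,b_2,\nu)=(0,\frac14,0)$. It satisfies $\lambda(0)=0$ and $\lambda'(0)=\nu$. Define
\[
Q(t)=q\Bigl(b_1\exp\bigl[t-\lambda\bigl(b_1(\exp t-1)\bigr)\bigr]\Bigr).
\]
This is $q(\sigma_1)$ when module 1 moves its score from $\log b_1$ to $\log b_1+t$ and only module 2 reacts.

\begin{lemma}[Local coefficients]\label{lem:coef}
As $\Delta:=|b_1-\frac14|+|b_2-\frac14|+|\nu|\to0$,
\begin{align*}
\kappa_2&=8-2\nu+O(\Delta^2),& 1/Q'(0)&=8+2\nu+O(\Delta^2),\\
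Q''(0)&=b_2-b_1-\tfrac{\nu}{16}+O(\Delta^2),& Q'''(0)&=-\tfrac12+O(\Delta).
\end{align*}
\end{lemma}

\begin{proof}
The first formula follows from $\kappa_2=(1/b_2-h_2'(b_2))/(1-2b_2)$. It gives
\[
h_2''(b_2)=2\kappa_2-b_2^{-2}=128(b_2-\tfrac14)-4\nu+O(\Delta^2).
\]
At $\xi=0$ we have $dp/d\xi=-1+O(\Delta)$. Differentiating \eqref{eq:lambda} therefore gives $\lambda''(0)=-h_2''(b_2)+O(\Delta^2)$. By the chain rule,
\begin{align*}
Q'(0)&=b_1(1-2b_1)(1-b_1\nu),\\
Q''(0)&=b_1(1-4b_1)(1-b_1\nu)^2-b_1(1-2b_1)\bigl(b_1^2\lambda''(0)+b_1\nu\bigr).
\end{align*}
Expanding these gives the second and third formulas.

At $\Delta=0$ we have $\lambda'(0)=\lambda''(0)=0$ and $\lambda'''(0)=h_2'''(\frac14)=128$. Hence
\[
Q'''(0)=(b_1-8b_1^2)-128\,b_1^4(1-2b_1)=-\tfrac14-\tfrac14 .\qedhere
\]
\end{proof}

Fix $f_0,f_1\in\mathbb R$, $\rho>0$, $\omega\ge0$ and $\kappa_3\in(0,K)$. If $\omega>0$, there are four modules. If $\omega=0$, there are three, and module 4 and the variable $z$ are omitted throughout.

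Let $\nu\downarrow0$. Let $\eps,\tau,b_1,b_2,b_3$ be positive functions of $\nu$, and put $b_4=\sqrt{\omega\tau}/\nu$. We require that
\begin{equation}\label{eq:H1}
b_1+b_2+b_3+b_4=1,\qquad b_1,b_2\to\tfrac14,\qquad \eps=o(\nu),\qquad \tau=o(\nu^2),
\end{equation}
so that $b_4\to0$ and $b_3\to\frac12$. We also require that the following limits exist and are finite:
\begin{equation}\label{eq:H2}
\begin{aligned}
f_2&=-\lim\frac{4\eps Q''(0)}{\tau},& f_3&=-\lim\frac{2\eps^2}{3\tau},\\
\theta_1&=\lim\frac{\kappa_3(2b_3-1)\nu^2}{16\tau},\qquad& \theta_2&=\lim\frac{\kappa_3\nu^3\eps}{128\tau}.
\end{aligned}
\end{equation}
The remaining parameters of the contest are
\begin{gather*}
\kappa_1=\frac{1+\tau f_1}{Q'(0)},\qquad \kappa_4=4,\qquad (\gamma_1,\gamma_3,\gamma_4)=(1/\tau,\rho,1),\\
v_1=\log b_1-\kappa_1q(b_1)-\eps\tau f_0,\qquad v_i=\log b_i-\kappa_iq(b_i)\quad(i=3,4).
\end{gather*}
Since $\kappa_1,\kappa_2\to8$, we have $\kappa<K$ for small $\nu$. With $\mu=\eps\tau/\nu$, introduce coordinates $(x,y,z)$ by
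\[
s_1=\log b_1-\eps x,\qquad \exp(s_3)=b_3-\mu y,\qquad \exp(s_4)=b_4+\mu z .
\]

\begin{lemma}[Polynomial limit]\label{lem:limit}
Assume \eqref{eq:H1} and \eqref{eq:H2}. Let module 2 best respond instantly while the other modules follow \eqref{eq:flow}. As $\nu\downarrow0$, the resulting vector field converges, in $C^1$ on compact sets, to
\begin{equation}\label{eq:limit}
\begin{aligned}
\dot x&=f_0+f_1x+f_2x^2+f_3x^3-y+z,\\
\dot y&=\rho\,(\theta_1x+\theta_2x^2-y),\\
\dot z&=\omega x-z .
\end{aligned}
\end{equation}
Moreover, each of the functions
\begin{equation}\label{eq:obs}
-\frac{4(\sigma_1-b_1)}{\eps},\qquad \frac{4(\sigma_2-b_2)}{\eps},\qquad \frac{8(\sigma_3-b_3)}{\nu\eps}
\end{equation}
converges to $x$ uniformly on compact sets.
\end{lemma}

\begin{proof}
For small $\nu$, all functions below are holomorphic on any given bounded set of complex $(x,y,z)$. All error terms are uniform on such sets. Cauchy's estimates then upgrade uniform convergence to $C^1$ convergence.

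Put $t=-\eps x$. We have $\xi=b_1(\exp t-1)+\mu(z-y)$ and $\mu=o(\nu\eps)$. For arguments of size $O(\eps)$, we have $\lambda'=\nu+O(\eps)=\nu(1+o(1))$. Hence
\[
\log Z=\lambda(\xi)=-\tfrac14\nu\eps\,(x+o(1)).
\]
Substituting this in $\sigma_i=\exp(s_i)/Z$ gives
\[
\sigma_1-b_1=-\tfrac{\eps}4(x+o(1)),\quad
\sigma_3-b_3=\tfrac{\nu\eps}8(x+o(1)),\quad
\sigma_4-b_4=\tfrac{b_4\nu\eps}4(x+o(1)).
\]
The last estimate uses $\mu=\nu\eps b_4^2/\omega=o(b_4\nu\eps)$. The probabilities sum to one, so the claim about \eqref{eq:obs} follows.

\emph{Module 1.} At fixed $s_1$, the derivative of $q(\sigma_1)$ with respect to $\xi$ is $-\sigma_1(1-2\sigma_1)\lambda'=-\nu(\frac18+o(1))$. Thus
\[
\kappa_1q(\sigma_1)=\kappa_1Q(t)-\eps\tau\,(z-y+o(1)).
\]
Since $\dot x=-\dot s_1/\eps$, we obtain
\[
\dot x=f_0-\frac{\kappa_1(Q(t)-Q(0))-t}{\eps\tau}-y+z+o(1).
\]
By Taylor's formula and the choice of $\kappa_1$, the second term, including its sign, is
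\[
f_1x-\frac{\kappa_1Q''(0)\eps}{2\tau}x^2+\frac{\kappa_1Q'''(0)\eps^2}{6\tau}x^3+O(\eps^3/\tau).
\]
By Lemma~\ref{lem:coef} and \eqref{eq:H2}, this tends to $f_1x+f_2x^2+f_3x^3$.

\emph{Module 3.} Put $d=\sigma_3-b_3$, so that $q(\sigma_3)-q(b_3)=-(2b_3-1)d-d^2$. Then
\[
\dot y=\rho\,\frac{b_3-\mu y}{\mu}\Bigl[\kappa_3\bigl((2b_3-1)d+d^2\bigr)+\log\Bigl(1-\frac{\mu y}{b_3}\Bigr)\Bigr].
\]
Inserting the estimate for $d$ shows that this tends to $\rho(\theta_1x+\theta_2x^2-y)$.

\emph{Module 4.} In the same way,
\[
\dot z=\frac{b_4+\mu z}{\mu}\Bigl[4\bigl(q(\sigma_4)-q(b_4)\bigr)-\log\Bigl(1+\frac{\mu z}{b_4}\Bigr)\Bigr].
\]
Here $\mu/b_4\to0$, $q'(b_4)\to1$ and $b_4^2\nu\eps/\mu=\omega$. So this tends to $\omega x-z$.
\end{proof}

\begin{lemma}[Transfer to the contest]\label{lem:transfer}
Assume \eqref{eq:H1} and \eqref{eq:H2}. Let $\Gamma$ be a hyperbolic attracting periodic orbit or a horseshoe of \eqref{eq:limit}, and let $\delta>0$. For $\nu$ small enough, and then $\gamma_2$ large enough, the flow \eqref{eq:flow} has an invariant set $\Gamma'$ of the same kind, with positive efforts. There is an orbit-preserving homeomorphism from $\Gamma$ to $\Gamma'$ under which each function in \eqref{eq:obs} is within $\delta$ of $x$.

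These conclusions persist under small changes of all parameters, and when finitely many modules of sufficiently low value are added with $\kappa_i=\gamma_i=1$.
\end{lemma}

\begin{proof}
A compact hyperbolic set of a flow persists under $C^1$-small perturbations, through an orbit-preserving homeomorphism close to the identity \cite[Section 18.2]{kh}. By Lemma~\ref{lem:limit}, this applies to the system with an instantaneous module 2, once $\nu$ is small. Fix such a $\nu$.

The derivative of $\kappa_2q(\sigma_2)-s_2+v_2$ with respect to $s_2$ is at most $\kappa_2/(6\sqrt3)-1<0$. So, as $\gamma_2\to\infty$, the best-response graph of module 2 is a normally attracting critical manifold. By Fenichel's theorem \cite{fenichel}, any compact piece of it perturbs to a normally attracting, locally invariant graph. That graph and the vector field on it converge in $C^1$ to those of the instantaneous system. Applying persistence again gives $\Gamma'$. The normal direction contracts, so $\Gamma'$ is hyperbolic for the full flow, and it is attracting if $\Gamma$ is.

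Any solution of $\dot e_i=\gamma_i(\kappa_iq(\sigma_i)-e_i)$ that is bounded for all real times is positive, because $q(\sigma_i)>0$. So efforts are positive on $\Gamma'$.

A small change of parameters is a $C^1$-small perturbation. When the values of the added modules tend to $-\infty$, the vector field converges in $C^1$ on compact sets to the product of the old field with the equations $\dot e_i=-e_i$. Persistence applies in both cases.
\end{proof}

\subsection{Intermittent capture with three modules}

\begin{theorem}[Intermittent capture]\label{thm:cycle}
For every $M\ge3$ there is a nonempty open set of quadratic contests with $\kappa<K$ whose flow has an attracting periodic orbit on which $\sigma_3-\frac12$ takes both signs.

For $M=3$, such an orbit also occurs in a contest with $\kappa<K$ and $v_3<\min\{v_1,v_2\}$, so that module 3 captures access and loses it in every period. The costs in this contest are smooth and strongly convex, with $c_i'(0)=0$. They can be taken quadratic if $K>6+4\log2$.
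\end{theorem}

\begin{proof}
Take $\omega=0$, $f_0=\frac14$, $f_1=0$, any $\kappa_3\in(0,K)$, and
\[
b_3=\tfrac12,\qquad b_1=\tfrac12-b_2,\qquad \eps=\frac{3\kappa_3}{256}\nu^3,\qquad \tau=\tfrac23\eps^2 .
\]
By Lemma~\ref{lem:coef}, $Q''(0)=2(b_2-\frac14)-\nu/16+O(\Delta^2)$. The implicit function theorem gives $b_2=b_2(\nu)\to\frac14$ with $Q''(0)=-\eps/4$. Then \eqref{eq:H1} and \eqref{eq:H2} hold, with $(f_2,f_3,\theta_1,\theta_2)=(\frac32,-1,0,1)$. The limit system is
\begin{equation}\label{eq:HR}
\dot x=F(x)-y,\qquad \dot y=\rho(x^2-y),\qquad F(x)=\tfrac14+\tfrac32x^2-x^3 .
\end{equation}

We use the classical theorem on relaxation oscillations \cite[Theorem 2.1]{ks}. It applies to a planar slow--fast system whose critical curve is S-shaped, with two nondegenerate folds and attracting outer branches. If the slow variable moves towards the fold on each outer branch, with nonzero speed up to and including the fold, then for small $\rho$ there is a hyperbolic attracting cycle. As $\rho\to0$, it converges to the singular cycle formed by the outer branches and the jumps from the folds.

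The curve $y=F(x)$ has nondegenerate folds at $(0,\frac14)$ and $(1,\frac34)$, and $F'<0$ outside $[0,1]$. For $x\ge1$ we have $x^2-F(x)\ge\frac14$, so $y$ rises towards the upper fold. For $x\le0$ we have $x^2-F(x)\le-\frac14$, so $y$ falls towards the lower fold. The theorem therefore applies. The jumps land at $x=-\frac12$ and $x=\frac32$, so $x$ takes both signs on the cycle for small $\rho$. Fix such a $\rho$. Lemma~\ref{lem:transfer}, applied to the third function in \eqref{eq:obs}, proves the first claim.

It remains to order the values. As $\nu\to0$,
\[
v_1,v_2\to-2\log2-\tfrac32,\qquad\text{while}\qquad v_3=-\log2-\kappa_3/4 .
\]
If $K>6+4\log2$, choose $\kappa_3\in(6+4\log2,K)$. Then $v_3$ is the lowest value for small $\nu$.

For general $K$, take $\kappa_3=8$, so that all three values are below $-2$. Let $\chi$ be smooth and nondecreasing, with $\chi(0)=0$ and $\chi=1$ on $[\frac12,\infty)$. For $i=1,2$, keep $B_i$, raise the value to $-2$, and replace the marginal cost by
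\[
\tilde c_i'(e)=\gamma_i\bigl[e+(-2-v_i)\chi(e)\bigr].
\]
Then $\tilde c_i'(0)=0$ and $\tilde c_i''\ge\gamma_i$, so $\kappa$ does not increase. At every score $s_i\ge-\frac32$, the marginal cost is still $\gamma_i(s_i-v_i)$. On the cycle, $s_1$ and $s_2$ are close to $-\log4>-\frac32$. The flow of scores is therefore unchanged near the cycle, and module 3 now has the lowest value.
\end{proof}

\begin{remark}[Interpretation]
Up to rescaling and the sign of $y$, system \eqref{eq:HR} is the two-variable neuron model of Hindmarsh and Rose \cite{hr}. Its spikes are the episodes in which module 3 holds the majority. The quadratic term in its recovery equation comes from the identity $q(\sigma_3)=\frac14-(\sigma_3-\frac12)^2$.
\end{remark}

\subsection{Chaotic rivalry with four modules}

We need the following special case of the theorem of Ib\'a\~nez and Rodr\'iguez \cite{ir}; see also \cite[Theorem A]{bir}. Consider the family
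\begin{equation}\label{eq:nil}
\dddot X=\mu_1+\mu_2\dot X+\mu_3\ddot X+X^2+A_1X\dot X+A_2X\ddot X+A_3\dot X^2,
\end{equation}
where the $A_j$ are fixed and $A_1\ne0$. This is a generic unfolding, in normal form, of the nilpotent singularity of codimension three. The theorem states that there are parameters $(\mu_1,\mu_2,\mu_3)$ arbitrarily close to zero for which it has a Shilnikov homoclinic orbit. Up to time reversal, this is a homoclinic orbit to a rest point with eigenvalues $\ell$ and $-r\pm\mathrm{i}\varpi$, where $0<r<\ell$ and $\varpi\ne0$. Every neighbourhood of such an orbit contains a horseshoe \cite{shilnikov,tresser}.

\begin{theorem}[Chaotic rivalry]\label{thm:chaos}
For every $M\ge4$ there is a nonempty open set of quadratic contests with $\kappa<K$ and $v_1<v_2$ whose flow has a horseshoe. Along every forward orbit in this horseshoe, $\sigma_1-\sigma_2$ changes sign infinitely often.
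\end{theorem}

\begin{proof}
\emph{The limit system.} Fix $\theta,\omega>0$ and $f_0,f_1\in\mathbb R$. Take $\rho=2$, $\kappa_3=8$, and
\[
\tau=\nu^6,\qquad \eps=4\nu^5,\qquad b_3=\tfrac12+\theta\nu^4,\qquad b_4=\sqrt\omega\,\nu^2,\qquad b_1=b_2=\frac{1-b_3-b_4}2 .
\]
Lemma~\ref{lem:coef} gives $Q''(0)=-\nu/16+O(\nu^2)$. Hence \eqref{eq:H1} and \eqref{eq:H2} hold, with $(f_2,f_3,\theta_1,\theta_2)=(1,0,\theta,0)$. The limit system is
\begin{equation}\label{eq:quad}
\dot x=f_0+f_1x+x^2-y+z,\qquad \dot y=2(\theta x-y),\qquad \dot z=\omega x-z .
\end{equation}
The same lemma gives
\[
v_2-v_1=(\kappa_1-\kappa_2)q(b_1)+\eps\tau f_0=\tfrac34\nu+O(\nu^2)>0.
\]

\emph{A horseshoe in the limit.} The map $(x,y,z)\mapsto(x,\dot x,\ddot x)$ is a polynomial diffeomorphism. Indeed, $x$ and $\dot x$ determine $z-y$, and $\ddot x$ then determines $2y-z$. Write $D=d/dt$. Applying $(D+1)(D+2)$ to the first equation eliminates $y$ and $z$:
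\[
(D^2+3D+2)(\dot x-f_0-f_1x-x^2)+2\theta(D+1)x-\omega(D+2)x=0 .
\]
Choose $f_1=\theta-\omega$, which removes the term linear in $x$, and put $X=2x$. The equation becomes
\[
\dddot X=4f_0+(\theta-2\omega-2)\dot X+(\theta-\omega-3)\ddot X+X^2+3X\dot X+X\ddot X+\dot X^2 .
\]
This is \eqref{eq:nil} with $A_1=3$. The map $(f_0,\theta,\omega)\mapsto(\mu_1,\mu_2,\mu_3)$ is an affine bijection sending $(0,4,1)$ to zero. Hence \eqref{eq:quad} has a horseshoe for some parameters with $\theta,\omega>0$.

\emph{Changes of lead.} Let $\Gamma_0$ be the periodic orbit of this horseshoe with constant itinerary $0$. The coordinate $x$ is not constant on $\Gamma_0$, since otherwise $y$ and $z$ would be constant too. Translating $(x,y,z)$ by a multiple of $(1,\theta,\omega)$ preserves the form of \eqref{eq:quad} and changes only $f_0$ and $f_1$, which were arbitrary. We may therefore assume that $x$ takes values above $3\delta$ and below $-3\delta$ on $\Gamma_0$, for some $\delta>0$.

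Let $\Gamma$ consist of the orbits whose itineraries are concatenations of the words $0^n1$ and $0^{n+1}1$. This is again a horseshoe. For large $n$, each of its orbits follows $\Gamma_0$ closely for a whole period during every word. Each orbit therefore visits both $\{x>2\delta\}$ and $\{x<-2\delta\}$ at arbitrarily late times.

Now apply Lemma~\ref{lem:transfer}. Since $b_1=b_2$, the function $2(\sigma_2-\sigma_1)/\eps$ is the average of the first two functions in \eqref{eq:obs}. It is thus within $\delta$ of $x$, and it changes sign infinitely often along every forward orbit of $\Gamma'$.
\end{proof}

\begin{remark}[Interpretation]
Module 1 is less valuable than module 2 but easier to amplify. If the two were alone, they would settle by Proposition~\ref{prop:nec}(a). In the presence of one dominant and one weak competitor, they can overtake each other forever without settling into a periodic pattern.
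\end{remark}

\section{Discussion}

For every $M\ge3$, the number $8$ is the largest bound on the amplification index that guarantees convergence of the flow. For every $M\ge4$, it is also the largest bound that excludes horseshoes. The two thresholds coincide, and both lie strictly below the constant $6\sqrt3$ that guarantees concave payoffs and an equilibrium. Above $8$, even a unique equilibrium may fail to describe long-run behaviour.

The source of the oscillation is the shape of the marginal benefit $B_i\sigma_i(1-\sigma_i)$. A module below one half gains more from amplification as its access probability rises. A module above one half gains less. A dominant module therefore relaxes when its lead grows. If it adjusts slowly, this relaxation plays the role that adaptation plays in neural models of rivalry. Proposition~\ref{prop:nec}(b) shows that the effect is essential, since without a majority holder the flow ascends a potential.

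The results also separate the number of modules from the strength of competition. The convergence threshold drops when a third module enters, because two minority modules can then form a switch. It does not drop again, however many further modules are added.

\section{Conclusion}

We asked whether gradient play in the access contest must settle. It must when $\kappa\le8$, for any number of modules. Arbitrarily close above this value, there are contests with an almost unreachable unique equilibrium, contests with intermittent capture, and contests with chaotic changes of lead. None of these needs an ingredient beyond the payoffs of the original model.

\subsection{Limitations and Future Work}

The threshold is a worst-case statement, and many contests with $\kappa>8$ do converge. Our examples separate the adjustment speeds widely, and they choose benefits freely rather than imposing $B_i=v_i$. The cycle and the horseshoe have small amplitude. We do not prove that the chaotic motion attracts a set of positive measure, and we make no quantitative claim about perceptual data.

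Two questions remain open. The first is whether three modules suffice for chaos when $\kappa<6\sqrt3$. The second concerns the form of the alternation. In our cycle, a single module gains and loses the majority. We do not know whether, in the same range, the majority can pass back and forth between two different modules forever.

\end{document}
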